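# The Limits of Fast Tree-Field Integrators: From Thin Sets to Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ is *$d$-cordial* if all $n\times n$ matrices $[f(x_i+y_j)]$ can be applied to a vector with $O(n\log^d n)$ operations. For such $f$, the fast tree-field integrators of Choromanski et al. (2024) integrate a field on any weighted $N$-vertex tree with $O(N\log^{d+1}N)$ operations. We show that the exponent $d+1$ is **optimal** for every $d\ge2$, when cordiality and integration are both measured by circuit size, with free preprocessing. There is a $\{0,1\}$-valued $d$-cordial function whose worst-case cost on trees is
$$\Theta\big(N\log^{d+1}N/\log\log N\big).$$
The lower bound is **unconditional** and survives entrywise errors below $1/2$. The matching upper bound comes from a new integrator for functions with *thin* support. We also show that some $2$-cordial function requires $N^{2-o(1)}$ operations on weighted graphs of maximum degree three. The hard functions are obtained by counting and are not explicit.

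## 1 Introduction

Many learning algorithms repeatedly multiply vectors by a dense matrix derived from a graph. For a graph $\mathrm G$ with $N$ vertices and positive edge weights, and a function $f:\mathbb R\to\mathbb R$, the *$f$-distance matrix* is $\mathbf M_f^{\mathrm G}=[f(\mathrm{dist}(u,v))]_{u,v}$. *Integrating* a field $\mathbf x\in\mathbb R^N$ means computing
$$(\mathbf M^{\mathrm G}_f\mathbf x)[u]=\sum_v f(\mathrm{dist}(u,v))\,\mathbf x[v].$$
This operation appears in mesh interpolation, Sinkhorn iterations and masked linear attention.

Choromanski et al. [1] reduce integration on a tree to multiplication by *sum matrices* $[f(x_i+y_j)]$. Their fast tree-field integrator (FTFI) cuts the tree at a balanced separator, handles the pairs across the cut with a sum matrix, and recurses. Its main guarantee [1, Lemma 3.3] is
$$f\text{ is $d$-cordial}\quad\Longrightarrow\quad\text{tree integration costs }O(N\log^{d+1}N).\tag{1}$$

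The extra logarithm is the depth of the recursion, and one might expect a better algorithm to remove it. For exponential functions this is indeed possible [2]. The authors of [1] also ask, in their Appendix F, whether efficient exact integration extends to general sparse graphs.

We study both questions. Throughout, cost is the number of arithmetic operations per input vector once the matrix is fixed. This convention applies to both sides of (1), and the proof of (1) remains valid under it. Our contributions are:

1. For every $d\ge2$, some $d$-cordial indicator function requires $\Omega(N\log^{d+1}N/\log\log N)$ operations on trees with integer weights of $O(N)$ bits (Sec. 3.2). For exact integration, the function can instead be positive, decreasing, convex and of any fixed finite smoothness.
2. For $d\ge1$, every function supported on a $d$-thin set can be integrated on any weighted tree with $O(N\log^{d+1}N/\log\log N)$ operations (Sec. 3.3). This class contains our indicator functions, so their cost is determined up to a constant factor.
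3. Some $2$-cordial indicator function requires $N^2/2^{O(\sqrt{\log N})}$ operations on real-weighted graphs of maximum degree three (Sec. 4). Thus cordiality alone does not give truly subquadratic integration on sparse graphs.

## 2 Related work

On unweighted trees, arbitrary functions can be integrated in $O(N\log^2N)$ time [2]. Roy et al. [3] recently improved this for several tree families, with the same worst-case bound. Choromanski et al. [4] extend cordial integration to graphs of small treewidth. All of these are upper bounds. We know of no published lower bound showing that trees are harder than sum matrices for some cordial function.

**Lower bounds for distances:** Gavoille et al. [5] prove lower bounds for distance labels in trees. Kosowski, Uznański and Viennot [6] show that graphs of degree three can need $N/2^{O(\sqrt{\log N})}$ hubs per vertex, and Sec. 4 uses their graph. Such bounds do not by themselves constrain a circuit, which may share partial sums between hubs and exploit cancellation.

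**Lower bounds for circuits:** Counting sign patterns with Warren's theorem [7] is a standard way to show that most matrices in a large family are hard. Lower bounds for explicit matrices are a different problem, discussed in [8]. Our difficulty is to find a large family of hard tree matrices for which *every* sum matrix remains easy. This is done in Proposition 3.8. We also use the heavy–light argument [9], Han's entropy inequality [10], tree clustering in the style of [11], and ball growing [12].

## 3 The Cost of Tree-Field Integration

We first introduce thin sets, which supply our cordial functions (Sec. 3.1). We then construct hard trees (Sec. 3.2) and a matching integrator (Sec. 3.3). Logarithms are binary, $d$ may be any real number in the stated range, and implicit constants may depend on $d$ and $f$.

### 3.1 Circuits and thin sets - preliminaries

A *linear circuit* is a sequence of gates $\alpha g+\beta h$. Here $\alpha,\beta$ are arbitrary reals, and $g,h$ are inputs, earlier gates or zero. Let $\mathrm{cost}(\mathbf M)$ be the least number of gates needed to compute $\mathbf x\mapsto\mathbf{Mx}$. Let $\mathrm{cost}^*(\mathbf M)$ be the least cost of a matrix whose entries all differ from those of $\mathbf M$ by less than $1/2$.

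Lower bounds on cost apply to all straight-line programs over $+,-,\times,\div$. Indeed, differentiating such a program at a point where it is defined turns each step into one linear gate. Passing to a submatrix increases neither measure. We also use the transposition principle: $\mathrm{cost}(\mathbf M^\top)=O(\mathrm{cost}(\mathbf M)+a+b)$ for an $a\times b$ matrix [13, Ch. 13].

**Definition 3.1 (cordial functions, after [1]).** A function $f$ is *$d$-cordial* if every $a\times b$ matrix $[f(x_i+y_j)]$ with real $x_i,y_j$ has cost $O((a+b)\log^d(a+b))$.

**Definition 3.2 (thin sets).** A set $S\subset\mathbb R$ is *$d$-thin* if, for all finite nonempty $X,Y\subset\mathbb R$ and $n=|X|+|Y|$,
$$\#\{(x,y)\in X\times Y:x+y\in S\}=O(n\log^dn).$$

A function that vanishes outside a $d$-thin set is $d$-cordial. To multiply, add the inputs with equal $y_j$, apply the remaining sparse matrix, and copy the outputs with equal $x_i$.

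Our thin sets consist of three-term sums. Let $U,V,W$ be disjoint sets of positive integers. A *triple system* $\mathcal H$ is a family of sets $\{u,v,w\}$ with $u\in U$, $v\in V$, $w\in W$. Given a family $P$ of finite sets of integers, an *$\mathcal H$-pair* is a pair $(x,y)\in P^2$ with $y\subset x$ and $x\setminus y\in\mathcal H$. Such a pair is determined by its triple and either endpoint.

We call $\mathcal H$ *$(d,\gamma)$-sparse* if every family of $n\ge1$ finite sets has at most $\gamma n\log^dn$ $\mathcal H$-pairs.

**Lemma 3.3 (Lists and entropy).** *Let $P$ be a family of $n\ge1$ finite sets.*

*(a) For every finite set $I$ there are lists $L_I(x)\subseteq I$, for $x\in P$, of size at most $\log n$ and depending only on $x\cap I$, with the following property. If $x\cap I$ and $y\cap I$ differ in exactly one element, that element belongs to $L_I(x)\cup L_I(y)$.*

*(b) Let $I_1,I_2,\dots$ be disjoint sets. Let $n_i(x)$ count the members of $P$ that agree with $x$ outside $I_i$. Then $\sum_{x\in P}\sum_i\log n_i(x)\le n\log n$.*

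**Lemma 3.4 (From triples to thin sets).** *Let $d\ge1$, and let $\mathcal H_1,\mathcal H_2,\dots$ be $(d,\gamma)$-sparse triple systems on pairwise disjoint ground sets. Suppose that $\xi_i=2^i$ for all $i$, or that the reals $\xi_i$ are linearly independent over $\mathbb Q$. Then the following set is $d$-thin:*
$$\Big\{\xi_u+\xi_v+\xi_w:\{u,v,w\}\in\textstyle\bigcup_j\mathcal H_j\Big\}.$$

**Lemma 3.5 (Counting).** *For integers $6\le m\le s\le m^2/2$, at most $m^{12s}$ matrices $\mathbf A\in\{0,1\}^{m\times m}$ satisfy $\mathrm{cost}^*(\mathbf A)\le s$.*

The proofs are in Appendices A.1–A.3.

### 3.2 Hard trees

**Theorem 3.6 (Lower bound).** *For every $d\ge2$ there is a $d$-thin set $S$ of positive integers whose indicator $f=\mathbf 1_S$, a $d$-cordial function, has the following property. For all large $N$, some $N$-vertex tree $\mathcal T$ with positive integer weights of $O(N)$ bits satisfies*
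$$\mathrm{cost}^*(\mathbf M_f^{\mathcal T})=\Omega\big(N\log^{d+1}N/\log\log N\big).$$

We place a random graph of degree about $\log^dN$ at each of about $\log N/\log\log N$ levels of a tree. The tree matrix contains all these graphs at once. We will show that the rows and columns of a sum matrix cannot be reused across levels in the same way.

**The tree.** For a large integer $j$, put
$$D=\lceil j^d\rceil,\quad B=D+1,\quad K=\Big\lfloor\frac{j}{2\log B}\Big\rfloor,\quad \mu=\lceil2^j/B^K\rceil,\quad m=\mu B^K.$$
Then $2^j\le m\le2^{j+1}$, $\mu\ge\sqrt m$ and $K=\Theta(\log m/\log\log m)$.

Take the complete $B$-ary tree of depth $K$, with vertex set $W$. To each vertex of depth $K$ attach $\mu$ leaves of class $U$ and $\mu$ leaves of class $V$. The resulting tree $\mathcal T_j$ has $|U|=|V|=m$ and at most $3m$ vertices.

**The weights.** Name the vertices of the trees $\mathcal T_j$ by consecutive positive integers, one tree after another, with parents receiving larger names than their children. Put $\xi_i=2^i$.

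The edge from $w$ to a child $w'\in W$ has weight $(\xi_w-\xi_{w'})/2$. The edge from $w$ to a leaf $z$ has weight $\xi_z+\xi_w/2$. These are positive integers of $O(m)$ bits. A leaf $z$ is at distance $\xi_z+\xi_w/2$ from each ancestor $w\in W$. Writing $\mathrm{lca}$ for the lowest common ancestor, we get
$$\mathrm{dist}(u,v)=\xi_u+\xi_v+\xi_{\mathrm{lca}(u,v)}\qquad(u\in U,\ v\in V).\tag{2}$$

**The graph on the leaves.** Consider each $w\in W$ of depth less than $K$ and each ordered pair $(c,c')$ of distinct children of $w$. Choose a perfect matching between the $U$-leaves below $c$ and the $V$-leaves below $c'$. Let $H$ be the union of these matchings. It is $KD$-regular, has $mKD$ edges, and satisfies:

* **(H1)** Each leaf has at most $D$ edges with a given lowest common ancestor $w$. At most one of them goes into the subtree of any given child of $w$.

We call $H$ *admissible* if it also satisfies:

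* **(H2)** Every set of $k\le m^{1/5}$ leaves spans at most $4k$ edges.

**Lemma 3.7.** *For large $j$, there are at least $\frac12m^{mKD/3}$ admissible graphs.*

*Proof.* A matching of size $t\ge\sqrt m$ can be chosen in $t!\ge(t/e)^t\ge m^{t/3}$ ways. Different choices give different graphs, so there are at least $m^{mKD/3}$ graphs in total.

Choose the matchings uniformly and independently. For $k\le m^{1/5}$, any $4k$ prescribed pairs are all edges with probability at most $(\sqrt m-4k)^{-4k}\le(2/\sqrt m)^{4k}$. Hence (H2) fails with probability at most
$$\sum_{1\le k\le m^{1/5}}(2m)^k\binom{k^2}{4k}\Big(\frac2{\sqrt m}\Big)^{4k}\le\sum_{1\le k\le m^{1/5}}\Big(\frac{32k^4}{m}\Big)^k=o(1).\qquad\square$$

The next statement is the core of the argument.

**Proposition 3.8.** *Let $d\ge2$. There is $\gamma=\gamma(d)$ such that, for all large $j$ and all admissible $H$, the triple system $\mathcal H=\{\{u,v,\mathrm{lca}(u,v)\}:uv\in H\}$ is $(d,\gamma)$-sparse.*

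*Proof of Theorem 3.6.* Put $s=\lfloor mKD/40\rfloor$. For large $j$ we have $m\le s\le m^2/2$ and $m^{12s}<\frac12m^{mKD/3}$. By Lemmas 3.5 and 3.7, some admissible $H_j$ has a biadjacency matrix $\mathbf A_j$ with $\mathrm{cost}^*(\mathbf A_j)>s$.

Let $S_j=\{\mathrm{dist}(u,v):uv\in H_j\}$, and let $S$ be the union of these sets over all large $j$. It is $d$-thin by (2), Proposition 3.8 and Lemma 3.4. Binary expansions are unique, so the $U\times V$ block of $\mathbf M_f^{\mathcal T_j}$ is exactly $\mathbf A_j$.

Given $N$, take the largest $j$ with $6\cdot2^j\le N$, and pad $\mathcal T_j$ with unit-weight leaves. Then $m=\Theta(N)$ and $s=\Theta(N\log^{d+1}N/\log\log N)$. $\square$

#### 3.2.1 Counting pairs: proof of Proposition 3.8

Fix a family $P$ of $n\ge2$ sets, and put $\ell=\log n$ and $R=m^{1/10}$. Take the lists $L_U,L_V,L_W$ from Lemma 3.3(a). If $(x,y)$ is an $\mathcal H$-pair with triple $\{u,v,w\}$, then each of $u,v,w$ is listed by $x$ or by $y$.

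**Small families: $n\le R$.** There are at most $n^2/2$ pairs, so their triples involve at most $n^2\le m^{1/5}$ leaves. By (H2), every nonempty subgraph of $H$ on these leaves has a vertex of degree at most $8$. We can therefore orient the edges on these leaves with out-degree at most $8$.

A pair is determined by an endpoint that lists the tail of its edge $uv$, by that tail, and by one out-edge. There are thus at most $16n\ell$ pairs.

**Very large families: $\ell\ge KD$.** A pair is determined by an endpoint that lists $u$, by $u$, and by one of the $KD$ edges at $u$. There are at most $n\ell KD\le n\ell^2$ pairs.

**The remaining range.** From now on,
$$K\le\log m\le10\ell,\qquad \ell<KD.\tag{3}$$
At most $n\ell^2$ pairs have an endpoint that lists both $u$ and $v$. In every other pair, one endpoint lists $u$ and the other lists $v$. Properties (H1) and (H2) are symmetric in $U$ and $V$. It therefore suffices to count the pairs with $u\in L_U(x)$ and $v\in L_V(y)$.

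We organize these pairs as follows.

* An *upper token* is a pair $(x,u)$ with $x\in P$ and $u\in x\cap L_U(x)$. Its leaf is $u$ and its *base* is $x\setminus\{u\}$.
* A *lower token* is a pair $(y,v)$ with $y\in P$ and $v\in L_V(y)\setminus y$. Its leaf is $v$ and its base is $y\cup\{v\}$.
* A *fiber* consists of all upper tokens with a given base, or of all lower tokens with a given base.
* A *link* with label $w\in W$ joins a lower fiber with base $\beta\not\ni w$ to the upper fiber with base $\beta\cup\{w\}$.

There are at most $2n\ell$ tokens. Tokens in one fiber have distinct leaves, and a fiber has at most one link with each label.

A pair that we are counting has $x\setminus\{u\}=(y\cup\{v\})\cup\{w\}$. Its two tokens therefore lie at the two ends of a link with label $w$. Distinct pairs on this link give distinct edges of $H$ with lowest common ancestor $w$.

Call a fiber *large* if it has more than $R$ tokens, and *small* otherwise.

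**Step 1: links with a small end.** On such a link, the edges in question touch at most $R(D+1)\le m^{1/5}$ leaves, by (H1). By (H2), their number is at most four times the number of tokens in the two fibers whose leaves lie below the label $w$.

A leaf has $K$ ancestors of depth less than $K$, and each determines at most one link at a given fiber. So each token is counted at most $K$ times. By (3), these links carry at most
$$4K\cdot2n\ell\le80n\ell^2\tag{4}$$
pairs.

**Step 2: links with two large ends.** Let $Q$ be the number of tokens in large fibers. We claim that these links carry at most
$$Q(D+K\ell)\tag{5}$$
pairs.

The members of $P$ that occur in a fiber $F$ all have the same intersection with $W$. They therefore share a list, which we denote by $L_W(F)$. Consider a pair on a link with label $w$. Name the two ends $F,F'$ so that $w\in L_W(F)$, and let $t\in F$ and $t'\in F'$ be the tokens of the pair.

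Suppose first that $w$ is the lowest member of $L_W(F)$ among the ancestors of the leaf of $t$. Charge the pair to $t$. The token $t$ determines $w$, and hence the link. By (H1), it receives at most $D$ such charges.

Otherwise, the leaf of $t$ lies below a child of $w$ whose subtree contains a member of $L_W(F)$. There are at most $\ell$ such children. Charge the pair to $t'$. Given $t'$, there are at most $K$ choices of $w$, and each determines $F$. By (H1), each of the at most $\ell$ children then accounts for at most one pair. So $t'$ receives at most $K\ell$ such charges, which proves (5).

**Step 3: few tokens lie in large fibers.** Assign the elements of $U$ independently and uniformly to $b=\lceil2\ell\rceil$ blocks. Call an upper token $(x,u)$ in a large fiber *good* if the block of $u$ contains

* no other element of $L_U(x)$, and
* at least $\sqrt R$ leaves of the token's fiber.

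The first condition fails with probability at most $\ell/b\le1/2$. For the second, the number of other leaves of the fiber in that block is binomial, with mean at least $(R-1)/b$. By (3), $b$ is polylogarithmic in $m$. Chebyshev's inequality therefore bounds the failure probability by $1/6$ for large $j$. Fix an assignment for which at least a third of these tokens are good.

Apply Lemma 3.3(b) to the blocks. Let $(x,u)$ be good, with $u$ in block $i$. For each leaf $u'$ of its fiber in that block, the set $(x\setminus\{u\})\cup\{u'\}$ belongs to $P$ and agrees with $x$ outside the block. Hence $n_i(x)\ge\sqrt R$.

Good tokens with the same $x$ use different blocks, so there are at most $2n\ell/\log R$ good tokens. Large upper fibers thus contain at most $6n\ell/\log R$ tokens. The same argument applies to lower tokens, with blocks of $V$ and the sets $(y\cup\{v\})\setminus\{v'\}$. Therefore
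$$Q\le120\,n\ell/\log m.$$

Finally, $D\le2\log^dm$. By (3), the quantity (5) is at most
$$120\,n\ell\,(2\log^{d-1}m+\ell)=O(n\ell^d+n\ell^2).$$
All other contributions, including (4), are $O(n\ell^2)$. Since $d\ge2$, the proposition follows. $\square$

#### 3.2.2 Further hard instances

**Nearly equal weights:** A large ratio between weights is not needed. Choose instead rationally independent reals, with $\xi_z$ close to $1$ for leaves and $\xi_w$ close to $2(K-\mathrm{depth}(w))$ for $w\in W$. Equation (2) and Lemma 3.4 still apply, and distinct triples still have distinct sums. This gives the same lower bound for a $d$-thin set of reals, with all edge weights in any prescribed neighborhood of $1$.

**Decaying masks:** The lower bound also holds for functions shaped like the usual attention masks. The proof is in Appendix A.4.

**Corollary 3.9.** *For every $d\ge2$ and every integer $r\ge2$, there is a positive, strictly decreasing, convex, $d$-cordial function $g\in C^r(\mathbb R)$ such that the trees of Theorem 3.6 satisfy $\mathrm{cost}(\mathbf M_g^{\mathcal T})=\Omega(N\log^{d+1}N/\log\log N)$.*

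### 3.3 Integrating functions with thin support

The factor $\log\log N$ cannot be removed from Theorem 3.6.

**Theorem 3.10 (Upper bound).** *Let $d\ge1$, and let $f$ vanish outside a $d$-thin set $S$. Every weighted $N$-vertex tree $\mathcal T$ satisfies*
$$\mathrm{cost}(\mathbf M_f^{\mathcal T})=O\big(N\log^{d+1}N/\log\log N\big).$$

*Proof.* Assume that $N$ is large. Replace vertices of high degree by paths of zero-weight edges. The new tree has maximum degree three and at most $2N$ vertices, and its matrix contains the original one.

Fix $J=\lceil\log^{1/3}N\rceil$. We will split any subtree with $n$ vertices into connected clusters of size at most $\max(1,n/J)$, and handle all pairs from different clusters with $O(n\log^dN)$ gates. Recursion on the clusters has depth $O(\log N/\log\log N)$, which gives the theorem.

**Clusters.** Root the subtree. Repeatedly mark a deepest vertex whose remaining subtree has more than $n/J$ vertices, and remove that subtree. This marks fewer than $J$ vertices. Closing the marked set under lowest common ancestors at most doubles it.

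The clusters are the marked singletons and the components of the unmarked vertices. There are $O(J)$ of them, and they have the required size. Each unmarked component has at most one marked neighbor above it and one below it. So every cluster has at most three outgoing edges.

**Terminals.** A *port* is a cluster together with one of its outgoing edges. Its location is the endpoint of that edge inside the cluster. A *terminal* $t=(u,\sigma)$ consists of a vertex $u$ and a port $\sigma$ of its cluster. Let $h(t)$ be the distance from $u$ to the location of $\sigma$.

The path between two different clusters selects one port of each. We say that these ports $\sigma,\sigma'$ *face* each other, and write $c_{\sigma\sigma'}$ for the distance between their locations. Define a matrix on the at most $3n$ terminals by
$$\mathbf A(t,t')=f\big(h(t)+h(t')+c_{\sigma\sigma'}\big)$$
if their ports face each other, and by zero otherwise.

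To obtain all contributions between clusters, copy each input to its terminals, apply $\mathbf A$, and add the outputs belonging to each vertex. The matrix $\mathbf A$ is symmetric with zero diagonal. By transposition, it suffices to apply its strictly lower triangular part in some order of the terminals.

**Choosing the order.** For a nonempty set $\Theta$ of terminals and $t\in\Theta$, let $S_\Theta(t)$ consist of the numbers $h(t)+h(t')+c_{\sigma\sigma'}$ that lie in $S$, over all $t'\in\Theta$ whose port faces that of $t$. We claim that
$$\delta:=\min_{t\in\Theta}|S_\Theta(t)|=O(\log^dN).$$

Let $c_1,\dots,c_q$ be the offsets $c_{\sigma\sigma'}$, so that $q=O(J^2)$. Put
$$X_r=\Big\{h(t)+\sum_ik_ic_i:\ t\in\Theta,\ k_i\in\mathbb Z,\ |k_i|\le r\Big\}.$$
For $r\le3\log N+1$ we have $|X_r|\le6N(2r+1)^q\le N^2$. These sets cannot double at every step, so $|X_{r+1}|\le2|X_r|$ for some $r\le3\log N$.

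If $x=h(t)+\sum_ik_ic_i\in X_r$ and $s\in S_\Theta(t)$, then $s-x\in X_{r+1}$. Thinness applied to $X_r$ and $X_{r+1}$ now gives $\delta|X_r|=O(|X_r|\log^dN)$, as claimed.

Repeatedly remove a terminal that attains the minimum, and place it last among those remaining. In the resulting order, each terminal $t$ meets only $O(\log^dN)$ distinct values of $S$ through earlier terminals.

**The circuit.** Process the terminals in this order. Maintain sums $a[\sigma,\rho]$ of the inputs at earlier terminals $t'$ whose port $\sigma'$ faces $\sigma$ and satisfies $h(t')+c_{\sigma\sigma'}=\rho$.

The output at $t=(u,\sigma)$ is $\sum_{s\in S}f(s)\,a[\sigma,s-h(t)]$, which involves $O(\log^dN)$ nonempty sums. The input at $t$ is then added to $O(J)$ sums. The total is $O(n(\log^dN+J))=O(n\log^dN)$ gates. $\square$

## 4 Beyond Trees: Sparse Graphs

On graphs of bounded degree, the same method gives an almost quadratic bound.

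**Theorem 4.1.** *There is a $2$-thin set $S\subset\mathbb R$ whose indicator $f$, a $2$-cordial function, has the following property. For all large $N$, some connected $N$-vertex graph $\mathrm G$ with positive real weights and maximum degree three satisfies*
$$\mathrm{cost}^*(\mathbf M_f^{\mathrm G})\ge N^2/2^{O(\sqrt{\log N})}.$$

*Proof.* Suppose that any two elements of a triple in $\mathcal H$ determine the third. Then $\mathcal H$ is $(2,3)$-sparse. Indeed, by Lemma 3.3(a), one endpoint of each $\mathcal H$-pair lists two of its three elements, and these data determine the pair.

We realize such systems in the graph of [6]. For a large integer $r$, put $q=2^r$ and $m=q^r$. Take layers $0,\dots,2r$, each a copy of $\{1,\dots,q\}^r$. Join $a$ in layer $i-1$ to $a'$ in layer $i$ if they agree outside coordinate $i$, read modulo $r$. Give this edge weight $A+\|a-a'\|^2$, where $A$ is a sufficiently large integer.

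Replace each vertex by two complete binary trees with $q$ leaves and unit weights, and join their roots by a unit *central edge*. Attach the edges from the previous layer to distinct leaves of the first tree. Attach those to the next layer to distinct leaves of the second. The graph is connected, has maximum degree three, and has $2^{r^2+O(r)}$ vertices.

Increase the weights of the central edges in layers $0$, $2r$ and $r$ by numbers $\epsilon_a,\epsilon'_b,\epsilon''_c\in(0,1)$, respectively. Choose these numbers so that, over all $r$ and together with $1$, they are linearly independent over $\mathbb Q$.

Let $u_a$ be the first root of $a$ in layer $0$, and let $v_b$ be the second root of $b$ in layer $2r$. Since $A$ is large, a shortest path between them uses exactly $2r$ edges between layers. Such a path is determined by its vertex $c$ in layer $r$. Hence, for an integer $\kappa$ independent of $a$ and $b$,
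$$\mathrm{dist}(u_a,v_b)=\kappa+\epsilon_a+\epsilon'_b+\min_c\big(\|a-c\|^2+\|c-b\|^2+\epsilon''_c\big).$$

There are $m^2/2^r$ pairs with $a\equiv b\pmod2$ in every coordinate. For these, the midpoint $c=(a+b)/2$ minimizes the quadratic part by a margin of at least $2$. Therefore
$$\mathrm{dist}(u_a,v_b)=(\kappa+\|a\|^2+\epsilon_a)+(\|b\|^2+\epsilon'_b)+(\epsilon''_c-2\|c\|^2).$$
The bracketed numbers are rationally independent, and any two of $a,b,c$ determine the third. Select any subset of these pairs for each $r$, and let $S$ be the set of selected distances. By Lemma 3.4, $S$ is $2$-thin.

By independence of the perturbations, $f(\mathrm{dist}(u_a,v_b))=1$ exactly for the selected pairs. So $2^{m^2/2^r}$ different $m\times m$ matrices can occur as this block. By Lemma 3.5, one of them has
$$\mathrm{cost}^*>\big\lfloor m^2/(13\cdot2^r\log m)\big\rfloor=2^{2r^2-O(r)}.$$
Make this selection for each large $r$. Given $N$, take the largest of these graphs with at most $N$ vertices, and pad it with a pendant path. Then $N=2^{r^2+O(r)}$, and the bound follows. $\square$

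## 5 Conclusion

In the circuit model, the exponent in the FTFI guarantee is optimal for every $d\ge2$, and the guarantee can be improved by at most a factor of order $\log\log N$. For functions with thin support, that factor can indeed be saved. On weighted graphs of degree three, even $2$-cordial functions can require almost quadratic cost. Substantially faster integrators must therefore use more about $f$ than cordiality, or restrict the graphs or their weights.

## A Theoretical results

### A.1 Proof of Lemma 3.3

(a) Order $I$. For $x\in P$ and $i\in I$, consider the members of $P$ that agree with $x$ on all earlier elements of $I$. Put $i$ in $L_I(x)$ if at most half of them also agree with $x$ at $i$.

Each listed element at least halves a family that always contains $x$, so $|L_I(x)|\le\log n$. If $x$ and $y$ first differ at $i$, they lie in opposite parts of the same split. One of these parts has at most half the members.

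(b) Let $\mathbf x$ be uniform on $P$, and let $\mathsf H$ denote entropy. Then
$$\frac1n\sum_x\log n_i(x)=\mathsf H(\mathbf x\cap I_i\mid\mathbf x\setminus I_i)\le\mathsf H(\mathbf x\cap I_i\mid\mathbf x\cap I_1,\dots,\mathbf x\cap I_{i-1}).$$
By the chain rule, the right-hand sides sum to at most $\mathsf H(\mathbf x)=\log n$. $\square$

### A.2 Proof of Lemma 3.4

We first show that $\mathcal H=\bigcup_j\mathcal H_j$ is $(d,\gamma)$-sparse. Let $I_j$ be the ground set of $\mathcal H_j$. The endpoints of an $\mathcal H_j$-pair agree outside $I_j$. Apply sparsity within each class of sets that agree outside $I_j$, and then Lemma 3.3(b). The number of $\mathcal H$-pairs is at most
$$\gamma\sum_j\sum_x\log^dn_j(x)\le\gamma\log^{d-1}n\sum_j\sum_x\log n_j(x)\le\gamma n\log^dn.$$

Now let $S$ be the set in the lemma. Given $X,Y$, put $Z=X\cup(-Y)$. It suffices to count the pairs $(z,z')\in Z^2$ with $z-z'\in S$. Their triples use only a finite set $I$ of indices.

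*Powers of two.* Split $Z$ into classes modulo $1$, and translate each class into the nonnegative integers. Choose $L>\max I$ and add a uniformly random integer $\tau\in[0,2^L)$ to every element. Identify each resulting integer with the set of positions of its $1$-bits. If $z-z'=2^u+2^v+2^w$, then with probability $1/8$ these three bits of $z'+\tau$ are zero. In that case the two sets form an $\mathcal H$-pair.

*Independent reals.* Split $Z$ into cosets of the group generated by the $\xi_i$, $i\in I$, and identify each coset with $\mathbb Z^I$. Tile it by translates of $\{0,1\}^I$, choosing the parity of the tiling independently at random in each coordinate. Identify the points of each tile with subsets of $I$. A pair under consideration lies in one tile with probability $1/8$, and is then an $\mathcal H$-pair there.

In both cases, some outcome retains at least an eighth of the pairs, inside families of total size $|Z|$. So there are at most $8\gamma|Z|\log^d|Z|$ pairs. $\square$

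### A.3 Proof of Lemma 3.5

Warren's theorem [7] states that $p$ real polynomials of degree at most $k$ in $q\le p$ variables realize at most $(4ekp/q)^q$ sign vectors with no zero entry.

Pad each circuit to exactly $s$ gates. Its operands and outputs can be chosen in at most $(s+m+1)^{2s+m}\le m^{6s}$ ways. For each choice, the $m^2$ entries of the computed matrix are polynomials of degree at most $s$ in the $2s$ coefficients.

Subtract $1/2$ from each polynomial. If the circuit approximates a $\{0,1\}$-matrix with all errors below $1/2$, the resulting signs are nonzero and determine that matrix. There are at most $(2em^2)^{2s}\le m^{6s}$ such sign vectors. Multiplying the two counts gives the bound. $\square$

### A.4 Proof of Corollary 3.9

Let $\beta(t)=\max(0,1-4t^2)^{r+1}$, which is $C^r$. With the sets $S_j$ from the proof of Theorem 3.6, put
$$g(x)=e^{-x}+\sum_j\eta_j\sum_{s\in S_j}\beta(x-s).$$
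The bumps have disjoint interiors and each $S_j$ is finite. So sufficiently small $\eta_j>0$ ensure that $g>0$, $g'<0$ and $g''>0$.

On $\mathcal T_j$, the $U\times V$ block of $\mathbf M_g$ is $\eta_j\mathbf A_j$ plus the corresponding block for $e^{-x}$. The latter has cost $O(N\log N)$ by (1). The lower bound for $\mathbf A_j$ therefore transfers to $\mathbf M_g$.

It remains to prove that $g$ is $d$-cordial. Consider an $a\times b$ sum matrix and an input $\mathbf v$. The exponential term has rank one. For the bumps, group the rows by $p=\lfloor x_i\rfloor$ and the columns by $q=\lfloor y_k\rfloor$, with group sizes $a_p$ and $b_q$. The bump at $s$ affects block $(p,q)$ only if $s-p-q\in\{0,1,2\}$.

Sort each column group, and compute the prefix sums of $y_k^l\mathbf v[k]$ for $0\le l\le2r+2$. This takes $O(b)$ gates. For a fixed row, a bump is a polynomial in $y_k$ on an interval and is zero elsewhere. Its contribution from one column group therefore takes $O(1)$ further gates.

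Use this procedure for the blocks with $a_p\le b_q$, and its transposed version for the others. The total cost is $O(a+b+\sum\min(a_p,b_q))$, where the sum runs over the affected blocks.

We bound this sum in the spirit of [14]. Let $n_t$ be the number of groups of size at least $t$. Three applications of thinness show that $O(n_t\log^d(a+b))$ affected blocks have $\min(a_p,b_q)\ge t$. Since $\sum_{t\ge1}n_t=a+b$, the cost is $O((a+b)\log^d(a+b))$. $\square$

## B Limitations

Our functions are cordial in the circuit sense of Definition 3.1. For the indicator functions, the circuit for a sum matrix can be read off from its entries, but we do not claim that it can be constructed in near-linear time. A version of (1) that also requires fast preprocessing in its hypothesis is therefore constrained only when the integrator uses sum-matrix multiplication as a black box and otherwise does arithmetic on the field.

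The lower bounds do not apply to specific kernels such as rational functions, or to unweighted trees. We leave open the cases $d=0$ and $d=1$, and whether the factor $\log\log N$ can be saved for all cordial functions.
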